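\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\OO{{\mathcal O}}
\newcommand{\rSI}{\rho_{\mathrm{SI}}}
\newcommand{\rC}{\rho_{\mathrm{C}}}
\newcommand{\rT}{\rho_{\mathrm{T}}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title[Sharp thresholds for a robot's finger]{Sharp thresholds for a self-similar robot's finger: self-intersections and form closure of discs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider one finger of the self-similar robot hand of Lai and Loreti. For every rotation angle we determine the scaling ratios for which no configuration is self-intersecting, and those for which some configuration holds some disc in partial form closure with respect to translations, contacts at the junctions being allowed. When only tangent contacts are allowed, we determine the supremum of the latter ratios.
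\end{abstract}

\maketitle

\section{Introduction}
The purpose of this paper is to decide for which parameters a finger of the robot hand of Lai and Loreti \cite{LL14} can hold a disc, and for which parameters it never runs into itself.

The finger is a planar chain with an arbitrary finite number of phalanxes. Its parameters are a scaling ratio $\rho>1$ and a rotation angle $\omega\in(0,\pi)$. One binary control gives the $k$-th phalanx length $0$ or $\rho^{-k}$, and another turns it by $0$ or $\omega$. Two closure conditions are considered in \cite{LL14}. Condition (C) says that the contacts leave the object at most one direction of translation, and condition (SC) says that they leave none.

Our main result is Theorem \ref{thgrasp}: \emph{some configuration satisfies {\rm(C)} with some disc if and only if $\rho<\rC(\omega)$}. Here every point at which the finger touches the disc counts as a contact. The threshold $\rC(\omega)$ is infinite if $\omega/\pi$ is irrational, and it is the root of an explicit polynomial otherwise. Below the threshold the configuration can be chosen without self-intersections, and it can also be made to satisfy (SC) if $\pi/\omega$ is not an integer.

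If only tangent contacts are counted, then $\rC(\omega)$ is still the supremum of the ratios allowing (C), although these ratios need not form an interval. We also find the corresponding supremum for (SC) when $\pi/\omega$ is not an integer (Theorem \ref{thtangent}).

Finally, \emph{no configuration is self-intersecting if and only if $\omega/2\pi$ is rational with odd denominator and $\rho\geq\rSI(\omega)$} (Theorem \ref{thself}); an overlap of two phalanxes counts as a self-intersection. All the finite thresholds solve the same equation, which expresses that the finger stays inside a cone. Only the aperture of the cone changes.

\subsection{Previous work and motivations}
The closest results are two theorems of \cite{LL14}. Let $J$ be the least integer with $J\omega\geq\pi$. In \cite[Section 6]{LL14} one family of configurations is examined. It is shown to satisfy (C) with a circle tangent to three phalanxes exactly when
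\begin{equation}\label{old}
\rho<B(\omega):=2+\tan\big((J-1)\omega/2\big)\cot(\omega/2),
\end{equation}
and then also (SC) if $J\omega\neq\pi$. This leaves open what the other configurations can do. We shall see that $\rC(\omega)>B(\omega)$ for every $\omega\neq\pi/2$. For instance, $B=3$ on the whole interval $(\pi/2,\pi)$, whereas $\rC(2\pi/3)=6$, $\rC(4\pi/7)>48$ and $\rC=\infty$ almost everywhere.

In \cite[Section 5]{LL14} self-intersections are treated for the single angle $\omega=2\pi/3$, where the threshold is $2$. The proof combines self-similarity with the convex hull of the workspace, and we follow the same general plan. The reachable set of the finger is studied in \cite{LL12}. Later variants of the model include a bird's foot \cite{LLz}, for which grasping is expressed by a system of tangency equations, and a manipulator with Fibonacci lengths \cite{LLV}. To our knowledge, neither of the two theorems above has been sharpened.

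Describing the convex hull of a self-similar set through its support function is a known method, see Duda \cite{Dud07}; see also \cite{Lai11,Vas15} for exact convex hulls. Mandelbrot and Frame \cite{MF99} found the critical ratio for self-contact of symmetric binary trees by following an extremal branch, and such branches are studied further in \cite{Rid25}. Our problem is different, since it concerns a single branch, which may also turn without advancing. The use of a maximal inscribed circle to produce contacts in equilibrium is classical in grasping \cite{MNP90}.

\subsection{Organization of the paper}
Section \ref{smodel} recalls the model. Section \ref{scone} determines when the finger is confined to a cone. This is applied to self-intersections in Section \ref{sself} and to form closure in Section \ref{sgrasp}.

\section{The model}\label{smodel}
We identify the plane of the finger with the complex plane. Controls $(u_j)_{j=1}^K$ and $(v_j)_{j=1}^K$ with values in $\{0,1\}$ determine the junctions
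$$x_k=\sum_{j=1}^k\frac{u_j}{\rho^j}\,e^{-i\omega V_j},\qquad V_j:=v_1+\dots+v_j,\qquad 0\leq k\leq K.$$
The \emph{configuration} $\Gamma$ is the polygonal path through $x_0=0,x_1,\dots,x_K$. Its length is less than $1/(\rho-1)$. From now on, \emph{phalanx} means a segment $[x_{k-1},x_k]$ with $u_k=1$. We call $\Gamma$ \emph{simple} if its parametrization by arc length is injective, and \emph{self-intersecting} otherwise. The properties studied below are invariant under similarities, so we freely replace a configuration by a similar copy.

Self-similarity takes the following form. If $[y,y+d]$ is a phalanx, then the part of the configuration that follows it is $y+d(1+\Gamma')$, where $\Gamma'$ is again a configuration. Every $\Gamma'$ can occur.

\subsection{Directions of the phalanxes}
The directions of the phalanxes belong to $G:=\{e^{-ik\omega}\mid k\geq0\}$. If $\omega/\pi$ is irrational, then $G$ is dense in the unit circle. Otherwise we always write $\omega=2\pi p/q$ with $p,q$ coprime, and we set
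$$\gamma:=\begin{cases}\pi/q&\text{if $q$ is odd},\\ 2\pi/q&\text{if $q$ is even}.\end{cases}$$
Then $G$ is the group of $q$-th roots of unity and $G\cup(-G)=e^{i\gamma\ZZ}$. If $q$ is even, $-G=G$. If $q$ is odd, the arguments of the elements of $-G$ are the odd multiples of $\gamma$. Both $\pi$ and $\omega$ are multiples of $\gamma$, so
$$\gamma\leq\omega\leq\pi-\gamma.$$
Moreover $\omega=\gamma$ if and only if $\pi/\omega$ is an integer.

Retracted links allow the finger to open a wedge at any available angle.

\begin{Lemma}\label{lwedge}
Let $-e^{i\theta}\in G$, let $M>0$ and let $\Gamma'$ be a configuration. For some $M'>M$, the path consisting of the segment from $M'$ to $0$, the segment from $0$ to $e^{i\theta}$ and the \emph{tail} $e^{i\theta}(1+\Gamma')$ is similar to a configuration.
\end{Lemma}
\begin{proof}
Write $-e^{i\theta}=e^{-ik\omega}$ and take $n\geq\max\{k,1\}$ with $M':=\rho^n>M$. Set $u_1=u_{n+1}=1$, $u_2=\dots=u_n=0$ and $v_1=0$. Let exactly $k$ of $v_2,\dots,v_{n+1}$ equal $1$, and continue with the controls of $\Gamma'$. The similarity is $z\mapsto-\rho^{n+1}(z-x_1)$.
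\end{proof}

The lemma applies to $\theta=\gamma$ if $\omega/\pi$ is rational, and to a dense set of angles $\theta$ otherwise.

\section{Confining the reachable workspace to a cone}\label{scone}
In this section $\omega=2\pi p/q$, and $\eta$ is an angle with
\begin{equation}\label{eta}
0<\eta\leq\min\{\gamma,\omega/2\}.
\end{equation}
Set $s_k:=\sin(k\omega-\eta)$ for $k\in\ZZ$. Let $m$ be the least positive integer such that $(m+\frac12)\omega-\eta\geq\pi/2$. Note that $m=1$ whenever $\omega\geq\pi/2$.

\begin{Lemma}\label{lm}
We have $s_0<s_1<\dots<s_m$, $s_1\geq\sin\eta$, $s_m\geq\cos(\omega/2)$ and $m\omega\leq\pi-\gamma$.
\end{Lemma}
\begin{proof}
For $1\leq j\leq m$ we have $0\leq(j-\frac12)\omega-\eta<\pi/2$. Hence
$$s_j-s_{j-1}=2\sin(\omega/2)\cos\big((j-\tfrac12)\omega-\eta\big)>0.$$
The next two claims follow from $\eta\leq\omega-\eta\leq\pi-\eta$ and from $|m\omega-\eta-\pi/2|\leq\omega/2$. Finally $(m-1)\omega<\pi/2$, so $m\omega<\pi$ if $m\geq2$, and this also holds if $m=1$. Since $m\omega$ and $\pi$ are multiples of $\gamma$, the last claim follows.
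\end{proof}

We define $\rho^*(\eta)$ as the unique positive solution $\rho$ of
\begin{equation}\label{root}
\sum_{j=1}^m\frac{\sin(j\omega-\eta)-\sin((j-1)\omega-\eta)}{\rho^j}=\sin\eta.
\end{equation}
Keeping only the first term, we obtain
\begin{equation}\label{first}
\rho^*(\eta)\geq1+\frac{\sin(\omega-\eta)}{\sin\eta}\geq2,
\end{equation}
and the first inequality is an equality exactly when $m=1$. For $\rho>1$, equation \eqref{root} is equivalent to
\begin{equation}\label{series}
\sum_{j=1}^\infty\frac{s_{\min\{j,m\}}}{\rho^j}=\sin\eta,
\end{equation}
as one sees by multiplying \eqref{series} by $1-1/\rho$.

For $K\geq m$, let $\Gamma_K$ be the configuration with $u_j=1$ and $V_j=\min\{j,m\}$ for $1\leq j\leq K$. It turns $m$ times and then goes straight. Since $m\omega<\pi$, the imaginary part strictly decreases along $\Gamma_K$.

\begin{Proposition}\label{pcone}
Assume \eqref{eta}.
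\begin{enumerate}[\rm(i)]
\item If $\rho\geq\rho^*(\eta)$, then $1+\Gamma\subset\{z\neq0\mid|\arg z|<\eta\}$ for every configuration $\Gamma$.
\item If $\rho<\rho^*(\eta)$ and $K$ is large, then the endpoint $x_K$ of $\Gamma_K$ satisfies $\Im(e^{i\eta}(1+x_K))<0$.
\end{enumerate}
\end{Proposition}
\begin{proof}
For all controls we have
\begin{equation}\label{sides}
\begin{split}
-\Im\big(e^{i\eta}(1+x_k)\big)&=-\sin\eta+\sum_{j=1}^ku_j\rho^{-j}s_{V_j},\\
\Im\big(e^{-i\eta}(1+x_k)\big)&=-\sin\eta+\sum_{j=1}^ku_j\rho^{-j}s_{-V_j}.
\end{split}
\end{equation}
Thus (ii) follows from \eqref{series}.

For (i), put $t:=1/\rho^*(\eta)\leq1/2$, $A:=s_m$ and $s_k^+:=\max\{s_k,0\}$. We shall show that every infinite sequence of rotation controls satisfies
\begin{equation}\label{goal}
\sum_{j\geq1}t^js^+_{V_j}\leq\sin\eta\qquad\text{and}\qquad\sum_{j\geq1}t^js^+_{-V_j}\leq\sin\eta.
\end{equation}
This suffices. Indeed, extend a finite sequence of rotation controls by $v_j=1$. As $0<\omega<\pi$, both series then have infinitely many positive terms. So both quantities in \eqref{sides} are strictly negative when $\rho\geq1/t$. Hence the junctions of $1+\Gamma$ lie in the open cone, which is convex.

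\emph{Step 1.} Let $n$ be the least integer with $n\omega-\eta\geq\pi$. Then $n>m$, and $s_n\leq0$ because $\omega<\pi$. If $m<k<n$, then $\pi/2+\omega/2\leq k\omega-\eta<\pi$, so $s_k\leq\cos(\omega/2)\leq A$. Together with Lemma \ref{lm} and $V_j\leq j$, this gives
\begin{equation}\label{before}
s^+_{V_j}\leq s_{\min\{j,m\}}\qquad\text{whenever }V_j<n.
\end{equation}
Since $m\omega+\eta\leq\pi$, we also have
\begin{equation}\label{negative}
s_{-k}=-\sin(k\omega+\eta)\leq0\qquad\text{for }0\leq k\leq m.
\end{equation}

\emph{Step 2.} We find numbers $e_h,f_h\geq0$, $h\geq1$, such that
\begin{equation}\label{ef}
\begin{aligned}
s_k^+&\leq A+e_h&&\text{for }n\leq k\leq n+h,&\qquad\sum_{h\geq1}e_ht^h&\leq A,\\
s_{-k}^+&\leq f_h&&\text{for }0\leq k\leq m+h,&\sum_{h\geq1}f_ht^h&\leq\frac A{1-t}.
\end{aligned}
\end{equation}
If $A\geq1/2$, then $e_h=1-A$ and $f_h=1$ will do, because $t\leq1/2$.

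Suppose that $A<1/2$. Lemma \ref{lm} gives $\omega>2\pi/3$, so $m=1$. With $\delta:=\pi-\omega$ we have $\eta\leq\delta<\pi/3$ and $A=\sin(\delta+\eta)$. Therefore $\delta+\eta<\pi/6$ and $n=2$. Now $|s_{k\pm1}|\leq|s_k|+\sin\delta$ and $|s_{-1}|=\sin(\delta-\eta)\leq\sin\delta$. So the inequalities on the left of \eqref{ef} hold with
$$e_h=f_h=(h+1)\sin\delta.$$
Set $x:=t/(1-t)\leq1$. By \eqref{series} we have $\sin\eta=xA$. Moreover
$$\sin\delta+\sin\eta\leq2\sin\frac{\delta+\eta}2\leq\frac A{\cos(\pi/12)}<1.1\,A.$$
Consequently
$$\sum_{h\geq1}(h+1)t^h\sin\delta=x(2+x)\sin\delta\leq3x(1.1-x)A\leq3\,(0.55)^2A<A,$$
which proves \eqref{ef}.

\emph{Step 3.} If $V_j<n$ for all $j$, the first inequality in \eqref{goal} follows from \eqref{before} and \eqref{series}. Otherwise let $j_0$ be the first index with $V_{j_0}=n$. Then $j_0>m$ and $s^+_{V_{j_0}}=0$. By \eqref{before} and \eqref{ef},
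$$\sum_{j\geq1}t^j\big(s^+_{V_j}-s_{\min\{j,m\}}\big)\leq t^{j_0}\Big(-A+\sum_{h\geq1}e_ht^h\Big)\leq0,$$
and we conclude in the same way. Finally \eqref{negative}, \eqref{ef} and \eqref{series} give
\[\sum_{j\geq1}t^js^+_{-V_j}\leq t^m\sum_{h\geq1}f_ht^h\leq\frac{t^mA}{1-t}\leq\sin\eta.\qedhere\]
\end{proof}

By self-similarity, (i) has the following consequence, which we call the \emph{cone property}. If $\rho\geq\rho^*(\eta)$ and a phalanx starts at $y$, then after leaving $y$ the configuration stays in the open cone of vertex $y$ and half-aperture $\eta$ around that phalanx.

\section{How to avoid self-intersecting configurations: the general case}\label{sself}
If $q$ is odd, then $\omega\geq2\gamma$, and we may define $\rSI(\omega):=\rho^*(\gamma)=\rho^*(\pi/q)$.

\begin{Theorem}\label{thself}
Let $\omega\in(0,\pi)$ and $\rho>1$. All configurations are simple if and only if $\omega=2\pi p/q$ with $q$ odd and $\rho\geq\rSI(\omega)$.
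\end{Theorem}
\begin{proof}
Let $q$ be odd and $\rho\geq\rSI(\omega)$. Consider two consecutive phalanxes $I$ and $I'$, with common junction $y$. The angle they form at $y$ is an odd multiple of $\gamma$. Hence $I$ does not meet the open cone of vertex $y$ and half-aperture $\gamma$ around $I'$. By the cone property, the configuration never returns to $I$ after leaving $y$. As $I$ is arbitrary, the configuration is simple.

Let $q$ be odd and $\rho<\rSI(\omega)$. Apply Lemma \ref{lwedge} with $\theta=\gamma$, $M=\rho/(\rho-1)$ and $\Gamma'=\Gamma_K$. By Proposition \ref{pcone}(ii), for large $K$ the tail ends below the real axis. So it contains a real point $z$, and $|z|<M$. Since $\Im(e^{-i\gamma}z)<0$, we have $z>0$. Thus $z$ lies on the first phalanx.

If $q$ is even, Lemma \ref{lwedge} applies with $\theta=0$, and the first two phalanxes overlap.

If $\omega/\pi$ is irrational, apply the lemma with $M=2$ and with $\theta\in(0,\omega)$ so small that $\rho\sin\theta<\sin(\omega-\theta)$. The tail consisting of one phalanx, of length $1/\rho$ and direction $e^{i(\theta-\omega)}$, then crosses the first phalanx.
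\end{proof}

\begin{Example}
If $q$ is odd and $\omega=2\pi p/q>\pi/2$, then
$$\rSI(\omega)=1+\frac{\sin((2p-1)\pi/q)}{\sin(\pi/q)}.$$
For $\omega=2\pi/3$ this is the value $2$ found in \cite{LL14}.
\end{Example}

\section{Form closure properties}\label{sgrasp}
A \emph{grasp} is a pair $(\Gamma,\OO)$, where $\Gamma$ is a configuration and $\OO$ is a closed disc of positive radius whose interior does not meet $\Gamma$. Its \emph{contacts} are the points of $\Gamma\cap\OO$; each phalanx contains at most one. A contact is \emph{tangent} if it lies on a phalanx whose line is tangent to $\OO$. Any other contact is a junction, for example the fingertip.

Let $\mathbf n_j$ be the unit normals to $\partial\OO$ at the contacts. The conditions of \cite{LL14} are:
\begin{itemize}
\item[(C)] at most one unit vector $\mathbf l$ satisfies $\mathbf n_j\cdot\mathbf l\geq0$ for all $j$;
\item[(SC)] no unit vector does so.
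\end{itemize}
Both are preserved when contacts are added. We shall use the following elementary facts. If the contacts lie in a closed arc of angle less than $\pi$, then (C) fails. If they lie in a closed half-circle, then (SC) fails. If three distinct contacts cut $\partial\OO$ into arcs of angle at most $\pi$, then (C) holds, and (SC) holds if all three angles are less than $\pi$.

Under (C), the origin lies in the convex hull of the $\mathbf n_j$. Normal forces have no moment about the centre of $\OO$. So (C) implies that the disc is in equilibrium under frictionless squeezing forces that are not all zero.

To define the thresholds, let $\omega=2\pi p/q$ and $\tau:=\tan(\gamma/2)$. For $L>0$, let $\OO_L$ be the disc of centre $L(1+i\tau)$ and radius $L\tau$. It is inscribed in the wedge $0\leq\arg z\leq\gamma$, which it touches at $L$ and $Le^{i\gamma}$. We use a parameter $\sigma$ such that
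\begin{equation}\label{sigma}
\sigma\in\{0,\gamma\},\qquad\gamma+\sigma\leq\omega.
\end{equation}
Thus $\sigma=\gamma$ is allowed exactly when $\pi/\omega$ is not an integer, and in that case $\gamma\leq\pi/3$. The point of $\partial\OO_L$ with outer normal $e^{i(\pi/2-\sigma)}$ has an argument $\varphi_\sigma\in(0,\gamma)$ that does not depend on $L$. Put $\eta_\sigma:=\gamma-\varphi_\sigma$. Taking coordinates along either side of the wedge, we find
\begin{equation}\label{angles}
\tan\varphi_\sigma=\frac{1+\cos\sigma}{\cot(\gamma/2)+\sin\sigma},\qquad
\tan\eta_\sigma=\frac{1-\cos(\gamma+\sigma)}{\cot(\gamma/2)+\sin(\gamma+\sigma)}.
\end{equation}
In particular $\tan\varphi_0=2\tau$ and $\tan\eta_0=2\tau^3/(1+3\tau^2)$, so $\eta_0<\gamma/2<\varphi_0$. Hence $\eta_\sigma$ satisfies \eqref{eta} in both cases. We define
$$\rC(\omega):=\rho^*(\eta_0),\qquad\text{and}\qquad\rT(\omega):=\rho^*(\eta_\gamma)\quad\text{if }\pi/\omega\notin\ZZ.$$
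If $\omega/\pi$ is irrational, we set $\rC(\omega):=\infty$.

\begin{Theorem}\label{thgrasp}
Let $\omega\in(0,\pi)$ and $\rho>1$. There exists a grasp satisfying {\rm(C)} if and only if
$$\rho<\rC(\omega).$$
In this case the configuration can be chosen simple. If moreover $\pi/\omega$ is not an integer, it can be chosen simple and such that {\rm(SC)} holds.
\end{Theorem}

We first prove the necessity of the condition and then construct the grasps. Both parts use the quantity
$$a_\sigma:=\frac{\sin\eta_\sigma}{\sin(\omega-\eta_\sigma)}.$$
It is the distance from $e^{i\gamma}$ to the ray $\arg z=\varphi_\sigma$, measured in the direction $e^{i(\gamma-\omega)}$. Since $\varphi_\sigma\leq\omega-\eta_\sigma\leq\pi-\varphi_\sigma$, we have
$$a_\sigma\leq\frac{\sin(\gamma-\varphi_\sigma)}{\sin\varphi_\sigma}=\frac{1+\cos\gamma}{1+\cos\sigma}(1+\tau\sin\sigma)-\cos\gamma.$$
In particular
\begin{equation}\label{abound}
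a_0\leq\sin^2(\gamma/2)\qquad\text{and}\qquad a_\sigma\leq1+\tau\sin\sigma-\cos\gamma.
\end{equation}

\subsection{An obstruction valid for all configurations}

\begin{Proposition}\label{parc}
Let $\omega=2\pi p/q$, let $\sigma$ satisfy \eqref{sigma} and let $\rho\geq\rho^*(\eta_\sigma)$. Then the contacts of every grasp lie in a closed arc of angle less than $\pi+\sigma$.
\end{Proposition}
\begin{proof}
Write $\eta=\eta_\sigma$. We may assume that there are at least two contacts. Let $I$ be the first phalanx that meets $\OO$, and let $c$ be the common point.

\emph{Step 1.} Suppose that some phalanx starts at $c$, and that all the other contacts lie on it or after it. This phalanx does not point into $\OO$. By the cone property, every chord from $c$ to another contact makes an angle less than $\eta$ with the tangent line at $c$. So the contacts lie in an arc of angle less than $4\eta$. This is enough, because $4\eta_0<2\gamma\leq\pi$, while $4\eta_\gamma<4\gamma\leq\pi+\gamma$ if $\sigma=\gamma$.

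\emph{Step 2.} Step 1 covers the case where $c$ is an endpoint of $I$. We may thus assume that the line of $I$ is tangent to $\OO$. Let $N$ be the first later phalanx not contained in this line. It starts on the line, and all contacts other than $c$ lie on $N$ or after it. By Step 1 we may assume that $N$ does not start at $c$.

After a similarity, possibly reversing orientation, we have
$$I\subset\RR,\qquad N=[0,e^{i\theta}],\qquad c>0,\qquad\OO=\{z\mid|z-c-ir|\leq r\},$$
where $r>0$, $N$ starts at $0$, and $\theta$ is a multiple of $\gamma$ with $0<|\theta|<\pi$. After the start of $N$, the configuration satisfies
\begin{equation}\label{incone}
|\arg z-\theta|<\eta<\gamma.
\end{equation}
If $\theta<0$, there is no second contact. So $\gamma\leq\theta\leq\pi-\gamma$, and this part of the configuration lies in
$$U:=\{z\mid\Im z>0\}\setminus\operatorname{int}\OO.$$
Let $\beta(z)\in[0,2\pi)$ be the angle of $z$ about the centre of $\OO$, measured clockwise from the downward direction. Then $\beta(c)=0$, and $\beta$ is continuous on $U$. It is enough to prove that every contact has $\beta<\pi+\sigma$.

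Suppose that a contact $P$ has $\beta(P)\geq\pi+\sigma$. Put $\psi:=\arctan(r/c)$, so that $\OO$ is inscribed in the wedge $0\leq\arg z\leq2\psi$.

\emph{Step 3: the case $\theta\geq2\psi$.} On the arc $\pi-2\psi\leq\beta<2\pi$ of $\partial\OO$, the argument decreases as $\beta$ increases. Hence
$$\arg P\leq\Phi(\psi),\qquad\text{where}\quad\Phi(\psi):=\arctan\frac{1+\cos\sigma}{\cot\psi+\sin\sigma}.$$
On $(0,\pi/2)$ we have
$$0<\Phi'(\psi)=\frac{(1+\cos\sigma)(1+\cot^2\psi)}{(\cot\psi+\sin\sigma)^2+(1+\cos\sigma)^2}\leq2.$$
Since $\Phi(\gamma/2)=\varphi_\sigma$, it follows that
$$\arg P\leq\Phi(\theta/2)\leq\varphi_\sigma+\theta-\gamma=\theta-\eta.$$
This contradicts \eqref{incone}.

\emph{Step 4: the case $\theta<2\psi$.} The ray containing $N$ enters the interior of $\OO$ at a distance at most $c$ from the origin, because $c$ is the length of the tangents from $0$. As $N$ does not enter it, $c\geq1$. Hence $r=c\tan\psi\geq\tau$.

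On $N$ we have $\Re z\leq\cos\gamma<c$, and so $\beta<\pi$. Therefore $P$ comes after $N$. By continuity, the configuration passes after $N$ through a point $P'\in U$ with $\beta(P')=\pi+\sigma$. This point satisfies $\Re P'\geq c+r\sin\sigma$. The part of the configuration after $N$ is shorter than $1/(\rho-1)$. Using \eqref{abound}, we obtain
$$\frac1{\rho-1}>\Re P'-\cos\theta\geq1+\tau\sin\sigma-\cos\gamma\geq a_\sigma.$$
But $\rho\geq1+1/a_\sigma$ by \eqref{first}, a contradiction.
\end{proof}

\subsection{Construction of the grasps}

\begin{Proposition}\label{pirr}
Let $\omega/\pi$ be irrational. For every $\rho>1$ there is a grasp with a simple configuration in which three tangent contacts satisfy {\rm(SC)}.
\end{Proposition}
\begin{proof}
As in \cite{LL14}, we use the incircle of a triangle, but we let the first angle vary. For $0<\theta<\omega$, the ray from $e^{i\theta}$ with direction $e^{i(\theta-\omega)}$ meets the positive real axis after a length $b(\theta)=\sin\theta/\sin(\omega-\theta)$. Consider the triangle with vertices $0$, $e^{i\theta}$ and this point. Its angles at $0$ and $e^{i\theta}$ are $\theta$ and $\pi-\omega$. So its incircle touches the ray at the distance
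$$\lambda(\theta)=\frac{\tan(\omega/2)}{\tan(\omega/2)+\cot(\theta/2)}<b(\theta)$$
from $e^{i\theta}$.

The function $\lambda$ is continuous and strictly increasing, and it tends to $0$ with $\theta$. Choose $k\geq1$ and $\theta_0\in(0,\omega)$ with $\lambda(\theta_0)=\rho^{-k}$. Every $\theta$ slightly smaller than $\theta_0$ satisfies $\lambda(\theta)<\rho^{-k}<b(\theta)$. By density, Lemma \ref{lwedge} applies to one such $\theta$. Take $M=1$, and let $\Gamma'$ have controls $u_j=v_j=0$ for $j<k$ and $u_k=v_k=1$. The three phalanxes form a simple path and contain the three points of tangency of the incircle, which satisfy (SC).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thgrasp}]
By Proposition \ref{pirr} we may assume $\omega=2\pi p/q$. If $\rho\geq\rC(\omega)$, then Proposition \ref{parc} with $\sigma=0$ shows that (C) always fails.

Let $\rho<\rC(\omega)$, and write $t=1/\rho$, $\eta=\eta_0$, $\varphi=\varphi_0$. We apply Lemma \ref{lwedge} with $\theta=\gamma$ and $M=1$.

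\emph{Step 1: the tail.} We claim that the tail $T$ can be chosen so that:
\begin{enumerate}[(a)]
\item its phalanxes have directions $e^{id}$ with $2\gamma-\pi\leq d\leq\gamma-\omega$;
\item apart from its initial point, it lies in the sector $\eta<\arg z<\gamma$;
\item its endpoint has argument less than $\varphi$.
\end{enumerate}
Under (a), the function $\Im(e^{-i\gamma}z)$ strictly decreases along $T$. The distance from $e^{i\gamma}$ to the line $e^{i\eta}\RR$ is $\sin\varphi$. So (b) follows from (a) whenever $T$ is shorter than $\sin\varphi$. Also, (a) and (b) imply that the whole configuration is simple.

Suppose first that $t>a_0$. Let $k\geq1$ be the least integer with $t^k<\sin\varphi$. Then $t^k>a_0$. This is clear if $k=1$. If $k\geq2$, then by \eqref{abound}
$$t^k=t\cdot t^{k-1}\geq\sin^2\varphi>\sin^2(\gamma/2)\geq a_0.$$
The tail consisting of one phalanx, of length $t^k$ and direction $e^{i(\gamma-\omega)}$, therefore satisfies (a)--(c).

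Suppose now that $t\leq a_0$. Take $T=e^{i\gamma}(1+\Gamma_K)$ with $K$ large. Property (a) follows from Lemma \ref{lm}. By \eqref{abound}, the length of $T$ is less than $a_0/(1-a_0)\leq\tau^2$. If $\gamma\leq\pi/3$, then $\tau^2<\sin(\gamma/2)<\sin\varphi$, and (b) holds. Otherwise $\gamma=\omega=\pi/2$ and $m=1$. Then $T$ is a horizontal segment starting at $i$, of length less than $1$, and (b) holds because $\eta<\pi/4$. Property (c) follows from Proposition \ref{pcone}(ii).

\emph{Step 2: the disc.} The compact set $T$ meets $\OO_1$ and does not contain $0$. So there is a least $L\in(0,1]$ such that $\OO_L$ meets $T$. By minimality $T$ avoids the interior of $\OO_L$, and so do the first two phalanxes. We thus have a grasp. The points $L$ and $Le^{i\gamma}$ are contacts, with outer normals $e^{-i\pi/2}$ and $e^{i(\pi/2+\gamma)}$.

Let $P\in T\cap\OO_L$, with outer normal $e^{i\nu}$. The point $P$ lies on the arc $-\pi/2\leq\nu\leq\pi/2+\gamma$, which faces away from the origin. Otherwise $(1+\varepsilon)P\in\OO_L$ for small $\varepsilon>0$, that is $P\in\OO_{L/(1+\varepsilon)}$, against the minimality of $L$.

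On this arc the argument increases with $\nu$. It equals $\varphi$ at $\nu=\pi/2$ and, by symmetry about the bisector of the wedge, it equals $\eta$ at $\nu=\gamma-\pi/2$. Hence (b) gives $\nu>\gamma-\pi/2$.

Suppose that $\nu\geq\pi/2$. By (c), $P$ is not the endpoint of $T$. So $T$ leaves $P$ in some direction $e^{id}$, and $\cos(\nu-d)\geq0$ since $T$ does not enter the disc. By (a),
$$\pi/2\leq\nu+\omega-\gamma\leq\nu-d\leq3\pi/2-\gamma.$$
This forces $\nu=\pi/2$ and $\omega=\gamma$.

Therefore $\gamma-\pi/2<\nu\leq\pi/2$, and $\nu<\pi/2$ if $\omega\neq\gamma$. The three contacts cut the circle into arcs of angles
$$\nu+\pi/2,\qquad\pi/2+\gamma-\nu,\qquad\pi-\gamma.$$
These are at most $\pi$, and less than $\pi$ if $\omega\neq\gamma$. This gives (C) in all cases, and (SC) when $\pi/\omega$ is not an integer.
\end{proof}

We can now describe the fingers that are both free of collisions and able to immobilize a disc.

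\begin{Corollary}\label{cboth}
The following are equivalent.
\begin{enumerate}[\rm(i)]
\item All configurations are simple, and some grasp satisfies {\rm(SC)}.
\item $\omega=2\pi p/q$ with $q$ odd, and $\rSI(\omega)\leq\rho<\rC(\omega)$.
\end{enumerate}
For every such $\omega$ the interval in {\rm(ii)} is not empty.
\end{Corollary}
\begin{proof}
If $q$ is odd, then $\omega\neq\gamma$. So the equivalence follows from Theorems \ref{thself} and \ref{thgrasp}. Now take $\eta=\gamma$ and $\rho=\rSI(\omega)$. By \eqref{series} and \eqref{sides}, the endpoints of $1+\Gamma_K$ converge to a point of argument $-\gamma$. As $\eta_0<\gamma$, Proposition \ref{pcone}(i) shows that $\rho<\rho^*(\eta_0)$.
\end{proof}

\subsection{Form closure with tangent contacts}
In the rational case, the third contact constructed above may be the fingertip. The contacts in \cite{LL14} are tangent, so we now count only those.

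\begin{Theorem}\label{thtangent}
Let $\omega\in(0,\pi)$.
\begin{enumerate}[\rm(i)]
\item If $\omega/\pi$ is irrational, then for every $\rho>1$ there is a grasp whose tangent contacts satisfy {\rm(SC)}.
\item If $\omega/\pi$ is rational, then $\rC(\omega)$ is the supremum of the ratios for which there is a grasp whose tangent contacts satisfy {\rm(C)}.
\item If $\omega/\pi$ is rational and $\pi/\omega$ is not an integer, then $\rT(\omega)$ is the supremum of the ratios for which there is a grasp whose tangent contacts satisfy {\rm(SC)}.
\end{enumerate}
These statements remain true if only simple configurations are allowed.
\end{Theorem}
\begin{proof}
Part (i) is Proposition \ref{pirr}. Take $\sigma=0$ for (ii) and $\sigma=\gamma$ for (iii), and write $\eta=\eta_\sigma$, $\varphi=\varphi_\sigma$.

The normals at tangent contacts differ by multiples of $\gamma$. If $\rho\geq\rho^*(\eta)$, Proposition \ref{parc} therefore puts these contacts in an arc of angle less than $\pi$ in case (ii), and in a closed half-circle in case (iii). So the suprema are at most $\rho^*(\eta)$.

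For the converse we regard $t=1/\rho$ as a variable and put $t^*:=1/\rho^*(\eta)$. Apply Lemma \ref{lwedge} with $\theta=\gamma$ and $M=1$. Let the tail $T_K(t)$ be $e^{i\gamma}(1+\Gamma_K)$ followed by one more phalanx $F$, of length $t^{K+q}$. The $q$ additional rotation controls allow any direction in $e^{i\gamma}G$ for $F$. We choose $e^{-i\sigma}$ if it is available. Otherwise $-e^{-i\sigma}$ is available, and we choose it.

Let $y_K(t)$ be the midpoint of $F$. By \eqref{sides}, as $K\to\infty$,
$$-\Im\big(e^{-i\varphi}y_K(t)\big)\longrightarrow-\sin\eta+\sum_{j\geq1}s_{\min\{j,m\}}t^j,$$
locally uniformly in $t\in(0,1)$. The limit is strictly increasing and vanishes at $t^*$. So for large $K$ there are numbers $t_K\to t^*$ with $y_K:=y_K(t_K)\in e^{i\varphi}\RR$. We show that the ratio $1/t_K$ admits the required grasp when $K$ is large.

The tails $T_K(t_K)$ converge in the Hausdorff metric to a compact arc. Along this arc $\Im(e^{-i\varphi}z)$ strictly decreases from $\sin\eta$ to $0$, and $\Im(e^{-i\gamma}z)$ strictly decreases from $0$. So the arc lies in $\{z\neq0\mid\varphi\leq\arg z\leq\gamma\}$. For large $K$ the tail therefore lies in the open upper half-plane, and $\arg y_K=\varphi$. Moreover, on $F$ we have $\Im(e^{-i\gamma}z)\leq-t_K\sin\omega+t_K^{K+q}<0$. Thus the tail meets the first two phalanxes only at its initial point.

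Choose $L$ so that $y_K$ is the point of $\partial\OO_L$ with outer normal $\mathbf n=e^{i(\pi/2-\sigma)}$. Put $H(z):=(z-y_K)\cdot\mathbf n$, where the dot is the scalar product of $\RR^2$. Then $H=0$ on $F$, and $H<0$ on $\OO_L\setminus\{y_K\}$.

By Lemma \ref{lm} and \eqref{sigma}, the phalanxes of the tail before $F$ have directions $e^{id}$ with $2\gamma-\pi\leq d\leq-\sigma$. So $H$ is constant along such a phalanx if $d=-\sigma$, and strictly decreasing otherwise. Hence $H\geq0$ on the tail, and we have a grasp. The configuration is simple: either $F$ prolongs the preceding phalanx, or $H>0$ on the tail before the start of $F$.

Finally $H(Le^{i\gamma})<0\leq H(e^{i\gamma})$ and $e^{i\gamma}\cdot\mathbf n=\sin(\gamma+\sigma)>0$, so $L<1$. Thus $L$, $Le^{i\gamma}$ and $y_K$ are tangent contacts, each interior to a phalanx. They cut the circle into arcs of angles $\pi-\gamma$, $\gamma+\sigma$ and $\pi-\sigma$. This gives (C) if $\sigma=0$, and (SC) if $\sigma=\gamma$.
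\end{proof}

The ratios in Theorem \ref{thtangent}(ii) need not form an interval.

\begin{Example}\label{exgap}
Let $\omega=2\pi/3$. Then $\gamma=\pi/3$, $\cot\eta_0=3\sqrt3$ and $\eta_\gamma=\pi/6$, so $\rC=6$ and $\rT=3$. We show that for $\rho=11/2$ the tangent contacts of a grasp never satisfy (C).

Suppose that they do, and follow the proof of Proposition \ref{parc} with $\sigma=\gamma$. The case of Step 1 is excluded, since $4\eta_\gamma<\pi$. In the normalization of Step 2, all contacts have $\beta<4\pi/3$. No two phalanxes have opposite directions, so $I$ points towards $0$ and $\theta=\pi/3$. Condition (C) requires tangent contacts $P$ and $Q$ with $\beta(P)=\pi$ and $\beta(Q)\in\{\pi/3,2\pi/3\}$.

The point $P$ lies on a horizontal phalanx of the tail following $N$. This tail is shorter than $2/9$. So $2r>\sqrt3/2-2/9$, and $|P-Q|\geq r>2/9$. Therefore $Q$ lies on $N$, the disc is one of the $\OO_L$, and $\arg P=\varphi_0$.

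The affine function $g(z):=1-\Im(e^{-i\varphi_0}z)/\sin\eta_0$ thus equals $1$ at $P$. At the junctions of the tail its values are the partial sums of $\sum_ju_jt^jg_{\pm V_j}$. Here $t=2/11$, the sign depends on the orientation, and $g_k=-1,5,-4$ for $k\equiv0,1,2\pmod3$. If the first two terms are not $5t$ and $5t^2$, then
$$g\leq5t+5t^3/(1-t)<1$$
on the whole tail. If they are, then the first two phalanxes of the tail are not horizontal, and on the later ones
$$g\geq5t+5t^2-4t^3/(1-t)>1.$$
Both cases contradict $g(P)=1$.
\end{Example}

\subsection{Comparison of the thresholds: some examples}

\begin{Proposition}\label{pcompare}
We have $\rC(\omega)>B(\omega)$ for every $\omega\in(0,\pi)$ other than $\pi/2$, where both equal $3$.
\end{Proposition}
\begin{proof}
We may assume $\omega=2\pi p/q$. Put $w:=\cot(\omega/2)$, so that $w\tau\leq1$. Since $(J-1)\omega\leq\pi-\gamma$, we have $B(\omega)\leq2+w/\tau$. By \eqref{first},
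$$\rC(\omega)-B(\omega)\geq1-\cos\omega+\frac{1+3\tau^2}{2\tau^3}\sin\omega-2-\frac w\tau=\frac{w(1-w\tau)(1+w\tau+2\tau^2)}{\tau^3(1+w^2)}.$$
This is positive unless $\omega=\gamma$, in which case it is zero. If $\omega=\gamma\leq\pi/3$, then $m\geq2$ and the first inequality in \eqref{first} is strict. If $\omega=\pi/2$, then $m=1$ and $\cot\eta_0=2$, so $\rC=B=3$.
\end{proof}

\begin{Example}
The following values are rounded to two decimals.
\begin{center}
\begin{tabular}{c|cccc}
$\omega$&$\rSI$&$B$&$\rT$&$\rC$\\\hline
$2\pi/3$&$2$&$3$&$3$&$6$\\
$2\pi/5$&$2.27$&$6.24$&$6.24$&$18.94$\\
$4\pi/5$&$2.62$&$3$&$5.24$&$13.09$\\
$4\pi/7$&$3.25$&$3$&$14.59$&$48.63$
\end{tabular}
\end{center}
For the first two angles, the configurations of \cite{LL14} are thus already optimal for (SC) with tangent contacts, but not for (C).
\end{Example}

\begin{Remark}
Let $q\to\infty$ while $\omega$ stays in a compact subset of $(0,\pi)$. Then $m$ is bounded, and \eqref{root} and \eqref{first} give $\rho^*(\eta)\sim\sin\omega/\eta$. By \eqref{angles}, $\eta_0\sim\gamma^3/4$ and $\eta_\gamma\sim\gamma^3$. Hence
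$$\rSI\sim\frac{\sin\omega}{\gamma}\quad(q\text{ odd}),\qquad\rT\sim\frac{\sin\omega}{\gamma^3},\qquad\rC\sim\frac{4\sin\omega}{\gamma^3}.$$
So the interval of Corollary \ref{cboth} extends from order $q$ to order $q^3$.
\end{Remark}

\section{Conclusions}
For angles commensurable with $\pi$, we found the exact ratio at which the finger is confined to a sufficiently narrow cone around its first phalanx. One aperture of the cone governs self-intersections when the denominator $q$ is odd, and a smaller one governs the form closure of discs. For the other angles, every ratio allows both a self-intersection and a grasp satisfying (SC). Together these results describe all the parameters for which a single finger is free of collisions and can immobilize some disc against translations.

Three questions are not settled here. For angles commensurable with $\pi$ and tangent contacts, we found the suprema of the admissible ratios but not the sets themselves, which may have gaps by Example \ref{exgap}. When $\pi/\omega$ is an integer, we characterized (C) but not (SC). Finally, the thumb and the index finger of the hand share a plane, and grasps that use both may allow larger ratios.

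\begin{thebibliography}{99}
\bibitem{Dud07} J. Duda, \emph{Analysis of the convex hull of the attractor of an IFS}, arXiv:0710.3863.
\bibitem{Lai11} A. C. Lai, \emph{Geometrical aspects of expansions in complex bases}, arXiv:1105.4321.
\bibitem{LL12} A. C. Lai and P. Loreti, \emph{Robot's finger and expansions in non-integer bases}, Netw. Heterog. Media \textbf{7} (2012), 71--111.
\bibitem{LL14} A. C. Lai and P. Loreti, \emph{Robot's hand and expansions in non-integer bases}, Discrete Math. Theor. Comput. Sci. \textbf{16} (2014), no.~1, 371--394. Section numbers refer to arXiv:1111.1991.
\bibitem{LLz} A. C. Lai and P. Loreti, \emph{A control model for zygodactyl bird's foot}, arXiv:1404.2072.
\bibitem{LLV} A. C. Lai, P. Loreti and P. Vellucci, \emph{A Fibonacci control system with application to hyper-redundant manipulators}, arXiv:1403.2882.
\bibitem{MF99} B. B. Mandelbrot and M. Frame, \emph{The canopy and shortest path in a self-contacting fractal tree}, Math. Intelligencer \textbf{21} (1999), 18--27.
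\bibitem{MNP90} X. Markenscoff, L. Ni and C. H. Papadimitriou, \emph{The geometry of grasping}, Int. J. Robotics Res. \textbf{9} (1990), 61--74.
\bibitem{Rid25} L. Riddle, \emph{The shape of symmetric binary trees}, arXiv:2511.08471.
\bibitem{Vas15} J. Vass, \emph{On the exact convex hull of IFS fractals}, arXiv:1502.03788.
\end{thebibliography}

\end{document}
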